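# A Quartic Dimension Cost for Normalize-Then-Precondition: Tight Sample Complexity of Exact NormPre under Preset Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

NormPre (Gong et al., 2026) normalizes the rows of a momentum matrix and then preconditions its spectrum. Its convergence theorem assumes exact gradients and no momentum. We determine the best guarantee available with noise and momentum. We study the exact global variant, and the exact localized variant with budget $r\ge4$, on $m\times m$ matrices without tangent step, RMS scaling or weight decay. Consider $L$-smooth losses with initial gap $\Delta$ and noise variance $\sigma^2$. For large $m$ and $\epsilon^2\lesssim L\Delta$, the best preset schedule of step sizes, momentum coefficients and batch sizes needs

$$\Theta\!\left(\frac{m^2L\Delta}{\epsilon^2}+\frac{m^4L\Delta\sigma^2}{\epsilon^4}\right)$$

samples to reach Frobenius gradient norm $\epsilon$ in the worst case. Normalization alone and Muon alone need at most $m^2$ in the second term. The lower bound holds for every order of row and column steps, and it uses only Gaussian noise whose variance depends on the query point.

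## 1 Introduction

Two matrix operations recur in recent optimizers for language models. Muon orthogonalizes the momentum (Jordan et al., 2024), while methods such as RMNP normalize its rows (Deng et al., 2026). Gong et al. (2026) compose the two:

$$X\ \longmapsto\ \underbrace{\Psi=\operatorname{Diag}(\|x_i\|_2)^{-1}X}_{\text{normalization}}\ \longmapsto\ \underbrace{\mathcal S(X)=P\Psi}_{\text{spectral preconditioning}}.$$

Their optimizer, NormPre, outperforms both kinds of baseline in their pretraining experiments. Under alignment conditions, their Theorem 1 gives a bound of order $m^2L\Delta/\epsilon^2$ iterations with exact gradients and no momentum.

A routine minibatch extension of such a bound costs $m^4L\Delta\sigma^2/\epsilon^4$ samples. There are two reasons to suspect that this is loose. First, it treats the gradient error as adversarial, although averaged noise is nearly Gaussian, and symmetric noise cannot turn either Muon or row normalization uphill in expectation. Second, it makes no use of momentum. This leads to the question:

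> ***Can Gaussian noise, momentum or a better schedule reduce the dimension cost of the composition?***

In the worst case they cannot. After normalization, a row of negligible norm influences the preconditioner as much as any other row. We use such rows as gates that set the effective step size of the large rows. The gates open wider when noise or stale momentum points the wrong way.

Our contributions are the following.

**(a) A structural obstruction.** Any bounded, odd, row-scale-invariant update with a nonzero cross-row derivative points uphill in expectation under some Gaussian noise (Proposition 1).

**(b) Tight sample complexity.** For both exact variants, in the setting of Section 3.1, the factor $m^4$ is necessary under every preset schedule (Theorem 1).

**(c) A separation in Muon's geometry.** Under spectral-norm smoothness and for small $\epsilon$, the noise term of the global variant has order $m^3$, against at most $m$ for Muon (Corollary 1).

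## 2 Geometric Foundations of the Lower Bound

### 2.1 Row Gains

For $X\in\mathbb R^{m\times m}$, let $\Psi=\Psi(X)$ be obtained by scaling each nonzero row to unit norm. The two variants of NormPre are:

- **NormPre-G.** $\mathcal S(X)=\operatorname{msign}(\Psi)$, which sets every nonzero singular value to one.
- **NormPre-L.** $\mathcal S(X)$ sets the $r$ largest singular values of $\Psi$ that exceed one to one, or all of those exceeding one if there are fewer than $r$. It leaves the others unchanged.

Unmarked matrix norms and inner products are Frobenius. The singular values of $\Psi$ are at most $\sqrt m$, so $\mathcal S(X)\Psi^\top\succeq m^{-1/2}\Psi\Psi^\top$. As in Gong et al. (2026) and Chang et al. (2026), this gives

$$\langle X,\mathcal S(X)\rangle=\sum_i\|x_i\|_2\,(\mathcal S(X)\Psi^\top)_{ii}\ \ge\ \frac{\|X\|_*}{\sqrt m},\qquad \|\mathcal S(X)\|\le\sqrt m. \tag{1}$$

We call $(\mathcal S(X)\Psi^\top)_{ii}$ the *gain* of row $i$. It depends on the directions of the other rows, however small those rows are.

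### 2.2 Interactions and Gaussian Noise

Row normalization and $\operatorname{msign}$ are odd subgradients of norms, and hence monotone. Any odd monotone map $F$ satisfies

$$\langle G,F(G+E)+F(G-E)\rangle=\langle G,F(E+G)-F(E-G)\rangle\ge0.$$

Its expected update therefore never points uphill under symmetric noise $E$. A second stage that uses cross-row information loses this property.

**Proposition 1 (Interactions Allow Gaussian Ascent).** *Let $F$ be a bounded, measurable, odd map on matrices with $F(DX)=F(X)$ for every positive diagonal $D$. Suppose that at some point of differentiability, row $i$ of $F$ has a nonzero derivative with respect to a row $j\neq i$. Then there are matrices $G,E$ such that, for $z\sim\mathcal N(0,1)$ and all sufficiently large $s$,*

$$\mathbb E\,\langle G,F(G+szE)\rangle<0.$$

The proof is in Appendix A.1. It needs large noise. For NormPre, our main construction produces ascent with noise only $O(1/m)$ times the size of the gradient.

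## 3 Sample Complexity of NormPre

### 3.1 Setting

An *instance* with parameters $(L,\Delta,\sigma)$ consists of a loss and an oracle. The loss $\mathcal L:\mathbb R^{m\times m}\to\mathbb R$ has $L$-Lipschitz gradient and satisfies $\mathcal L(0)-\inf\mathcal L\le\Delta$. The oracle returns unbiased gradients with mean squared error at most $\sigma^2$.

A *schedule* consists of a horizon $T$ and, for $0\le t<T$, step sizes $\eta_t>0$, batch sizes $B_t\ge1$ and weights $\beta_t\in(0,1]$ with $\beta_0=1$. It is fixed before the run and may depend on all problem parameters. Let $\widehat G_t$ be the mean of $B_t$ independent oracle calls at $W_t$. Starting from $W_0=0$, the iteration is

$$M_t=(1-\beta_t)M_{t-1}+\beta_t\widehat G_t,\qquad W_{t+1}=W_t-\eta_tU_t. \tag{2}$$

Here $U_t=\mathcal S(M_t)/\sqrt m$ on a row step and $U_t=\mathcal S(M_t^\top)^\top/\sqrt m$ on a column step. The two kinds of step may come in any order. Since $\mathcal S$ ignores positive scalars, (2) includes the buffer $M_t=\mu_tM_{t-1}+\widehat G_t$ with arbitrary $\mu_t\ge0$.

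A run uses $N=\sum_{t<T}B_t$ samples. It *succeeds* if $\min_{t\le T}\|\nabla\mathcal L(W_t)\|\le\epsilon$.

### 3.2 Main Results

**Theorem 1 (Tight Sample Complexity).** *There are absolute constants $c,C,m_0>0$ with the following property. Let $m\ge m_0$ and $0<\epsilon^2\le cL\Delta$. Consider (2) for NormPre-G, or for NormPre-L with $r\ge4$, and put*

$$N_\star=\frac{m^2L\Delta}{\epsilon^2}+\frac{m^4L\Delta\sigma^2}{\epsilon^4}.$$

*(a) For every schedule with $N\le cN_\star$, there is an instance on which the run fails with probability at least $9/10$, for every order of row and column steps. The noise is Gaussian along one fixed matrix, with variance depending continuously on the query point.*

*(b) Some schedule with $N\le CN_\star$ succeeds with probability at least $1/2$ on every instance.*

Part (b) is a standard calculation. The contribution is part (a), and chiefly its second term.

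**Corollary 1 (Spectral Geometry).** *Replace smoothness by $\|\nabla\mathcal L(W)-\nabla\mathcal L(W')\|_*\le L\|W-W'\|_{\mathrm{op}}$. Measure success in nuclear norm and keep the Frobenius variance bound. For $m\ge m_0$ and $\epsilon^2\le cL\Delta/m$, the sample complexity of (2) for NormPre-G, in the sense of Theorem 1, is*

$$\Theta\!\left(\frac{mL\Delta}{\epsilon^2}+\frac{m^3L\Delta\sigma^2}{\epsilon^4}\right).$$

*The lower bound also holds for NormPre-L with $r\ge4$.*

The table lists the coefficient of $L\Delta\sigma^2/\epsilon^4$. Its first two rows are known and are rederived in Appendix A.4.

| Update | Frobenius geometry | Spectral geometry |
|---|---|---|
| Row normalization | $O(m^2)$ | not considered |
| Muon | $O(m^2)$ | $O(m)$ |
| NormPre-G | $\Theta(m^4)$ | $\Theta(m^3)$ |
| NormPre-L, $r\ge4$ | $\Theta(m^4)$ | $\Omega(m^3)$ |

The full optimizer also uses weight decay and a relaxed tangent step, which replaces each momentum row $m_i$ by $m_i-\langle m_i,w_i\rangle w_i$ before normalization. The lower bound extends to these components in the following form.

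**Corollary 2 (Tangent Step and Weight Decay).** *Fix a schedule as in Theorem 1(a), an order of row and column steps, and a weight decay coefficient. Add the relaxed tangent step and weight decay to (2). For all sufficiently small $\lambda>0$, the run with step sizes $\lambda\eta_t$ fails with probability at least $4/5$ on an instance with parameters $(L/\lambda,\lambda\Delta,\sigma)$.*

These components therefore cannot improve the general bound for any tuning in which $T$, $L\eta_t$, $\beta_t$ and $B_t$ depend on $L$ and $\Delta$ only through $L\Delta$. The optimized step size of Gong et al. has this form.

**Remark 1.** For NormPre-G, the momentum matrices on the failing runs are invertible. RMS scaling is then a constant factor, so the lower bound covers it too.

**Remark 2.** The quartic cost does not hold for every second stage. The average $(\Psi+\mathcal S)/2$ has coefficient $O(m^2)$ in Frobenius geometry (Appendix A.4).

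### 3.3 Outline of the Hard Instance

The instance is block diagonal and has four parts.

- **Main block.** One entry keeps the gradient norm above $\epsilon$. Small rows reduce its gain, so it lowers the loss by only $O(\epsilon/m)$ per unit of step length.
- **Noise block.** Its gradient has norm $\Theta(\epsilon/m)$. When the momentum noise has that size, this block raises the loss on average faster than the main block lowers it.
- **Lag blocks.** Suppose the iterate travels a distance of order $\epsilon/(mL)$ without refreshing its momentum. A gradient in these blocks then changes sign, and its gate opens.
- **Clock.** This block moves at constant speed, so the loss can read the time from the iterate.

The method thus gains only $O(\epsilon^2/(m^2L))$ per momentum refresh. A refresh is useful only if it consumes $\Omega(m^2\sigma^2/\epsilon^2)$ samples. These two requirements multiply to give $m^4$.

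## 4 Related Work

**Sample complexity.** For SGD the rate $L\Delta\sigma^2/\epsilon^4$ is dimension-free and optimal (Ghadimi and Lan, 2013; Arjevani et al., 2023). Deng et al. (2026) obtain the coefficient $O(m^2)$ for row normalization. Zhang and Lin (2026a) show that a linear dimension factor is optimal in spectral geometry and that Muon attains it.

**Bias of nonlinear updates.** Skewed noise can defeat sign methods (Karimireddy et al., 2019), while symmetric noise is benign for sign, clipping and normalization (Armacki et al., 2024). Correlating the effective step size with the gradient is the idea behind the Adam counterexample of Reddi et al. (2018). Our noise block creates this correlation across rows with Gaussian noise. Smirnova and Kravatskiy (2026) show that compositions of Muon with the entrywise sign ascend even with exact gradients, which (1) rules out for $\mathcal S$.

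**Closely relevant work.** MuonEq (Chang et al., 2026) uses the map $\operatorname{msign}\circ\Psi$ and has an $\widetilde O(T^{-1/4})$ guarantee. Kim et al. (2026) show that its alignment factor $m^{-1/2}$ is sharp up to constants and derive a stochastic upper bound. They leave open whether an analysis along trajectories could do better. For square matrices and preset schedules, Theorem 1 shows that no analysis can improve on $m^4$.

Zhang and Lin (2026b) prove an $\Omega(mL\Delta/\epsilon^2)$ bound for NorMuon with exact gradients in spectral geometry, and they ask about the stochastic case. NorMuon composes the two stages in the opposite order, and we do not settle their question. We share two devices with their proof: a dominant row, and a loss that rises between iterates. Interpolating a prescribed run follows Drori and Shamir (2020). The gates, and their use against arbitrary momentum schedules, are the new ingredients.

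## 5 Conclusion

In the setting of Theorem 1, normalization followed by exact spectral preconditioning has a quartic worst-case dimension cost, although each stage alone costs at most a quadratic factor. The constants are large and unoptimized, so the theorem limits possible guarantees and makes no prediction about language model training. Three cases remain open: (a) schedules that adapt to observed gradients; (b) Newton–Schulz and sketch approximations; (c) NormPre-L with RMS scaling or $r\le3$.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $J$ be the derivative of $F$ at the given point $X$, with row blocks $J_{ij}$. Choose $h_j$ with $J_{ij}h_j\ne0$, and put $h_i=-tJ_{ij}h_j$ for a small $t>0$. The matrix $H$ with these two rows and zeros elsewhere satisfies $\langle h_i,(JH)_i\rangle<0$. Choose a positive diagonal $D$ whose $i$-th entry is so large that $\langle DH,JH\rangle=-\gamma<0$. Set $G=DH$ and $E=DX$.

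Oddness and invariance give, for $x>0$,

$$\phi(x):=\langle G,F(G+xE)+F(G-xE)\rangle=\langle G,F(X+H/x)-F(X-H/x)\rangle.$$

Thus $\phi(x)\le-\gamma/x$ for all $x$ beyond some $x_0$, and $\phi$ is bounded by some $K$. For $s\ge x_0$,

$$s\sqrt{2\pi}\;\mathbb E\langle G,F(G+szE)\rangle=\int_0^\infty\phi(x)e^{-x^2/2s^2}dx\le Kx_0-\gamma e^{-1/2}\ln(s/x_0).$$

This is negative for large $s$. ∎

### A.2 Lemmas

We use the symmetric matrices

$$A_k(x,y,z)=\begin{pmatrix}x&y\mathbf 1^\top\\ y\mathbf 1&zI_k\end{pmatrix}.$$

Define a block rule $\mathcal B$ as follows. For NormPre-G, let $\mathcal B(A)=\operatorname{msign}(\Psi(A))$. For NormPre-L, fix $\theta\in[0,1]$ and let $\mathcal B(A)$ replace every singular value of $\Psi(A)$ above one by $\theta$. In both cases $\|\mathcal B(A)\|_{\rm op}\le1$.

**Lemma 1 (Gate).** *Let $k\ge2$ and $\delta>0$.*

*(a) Open gate. If $x>0$ and $A=A_k(x,0,\delta)$, then $\Psi(A)=\mathcal B(A)=I$.*

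*(b) Closed gate. If $x\in\mathbb R$ and $A=A_k(x,\delta,\delta)$, then $\Psi(A)$ has exactly one singular value above one. Its square is at least $(k+1)/2$, and $|\mathcal B(A)_{11}|\le4/\sqrt k$.*

*Proof.* Part (a) is immediate. For (b), take an orthonormal basis beginning with $e_1$ and $(0,\mathbf 1)/\sqrt k$. In this basis,

$$\Psi(A)=K\oplus2^{-1/2}I_{k-1},\qquad K=\begin{pmatrix}\psi_1&\psi_2\\ \sqrt{k/2}&1/\sqrt2\end{pmatrix},\qquad\psi_1^2+\psi_2^2=1.$$

The row norms show that the eigenvalues of $KK^\top$ satisfy $\lambda_2\le1$ and $\lambda_1\ge(k+1)/2$.

Let $u,v$ be the top singular vectors of $K$. From $Kv=\sqrt{\lambda_1}u$ and $K^\top u=\sqrt{\lambda_1}v$ we get $|u_1|\le\lambda_1^{-1/2}$ and $|v_2|\le\sqrt{3/2}\,\lambda_1^{-1/2}$. The second right singular vector has first entry $\pm v_2$. Hence $|\mathcal B(A)_{11}|\le|u_1|+|v_2|\le4/\sqrt k$. ∎

**Lemma 2 (Noise Block).** *There are symmetric $2\times2$ matrices $X_0$ and $X_1\neq0$, and a constant $b\in(0,1/3]$, all independent of the variant and of $\theta$, such that $\varphi(\xi):=\langle X_0,\mathcal B(X_0+\xi X_1)\rangle$ satisfies*

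$$|\varphi|\le1,\qquad\mathbb E_{\xi\sim\mathcal N(0,v)}\,\varphi(\xi)\le-3b\quad\text{for all }v\in[1/40,1].$$

*The rows of $X_0+\xi X_1$ are neither parallel nor orthogonal, except at finitely many nonzero $\xi$.*

*Proof.* For $\kappa\in(0,1)$, define

$$X_0+\xi X_1=(1+\kappa)^{-1}A_1\big(1+\xi/\kappa,\ \kappa(1+\xi),\ \kappa\big).$$

The matrix $X_0$ is positive definite with trace one, so $|\varphi|\le1$. The determinant and the inner product of the rows are polynomials in $\xi$ that do not vanish at zero. This proves the last claim.

Fix $\xi\notin\{0,-1\}$ and let $\kappa\to0$. Then $X_0\to e_1e_1^\top$, and

$$\Psi\to\begin{pmatrix}\operatorname{sign}\xi&0\\ s&\sqrt{1-s^2}\end{pmatrix},\qquad s=s(\xi)=\frac{1+\xi}{\sqrt{1+(1+\xi)^2}}.$$

The limiting Gram matrix has eigenvalues $1\pm|s|$, where $0<|s|<1$, and eigenvectors $(1,\pm1)/\sqrt2$. The block rule is continuous there. Computing the gain of the first row gives $\varphi(\xi)\to\operatorname{sign}(\xi)\,g(|s(\xi)|)$, where

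$$g(s)=\tfrac12\big(\sqrt{1+s}+\sqrt{1-s}\big)\ \text{ for G},\qquad g(s)=\tfrac12\big(\theta\sqrt{1+s}+1-s\big)\ \text{ for L}.$$

Both functions are strictly decreasing on $[0,1]$, and $|s(\xi)|>|s(-\xi)|$ for $\xi>0$. So the limit has negative Gaussian mean. This mean is continuous on the compact set of pairs $(v,\theta)$. It is therefore at most $-4b$ for both variants, for some $b>0$.

The means converge uniformly in $(v,\theta)$ by dominated convergence, because $\varphi$ is affine in $\theta$ and each Gaussian density involved is at most $\sqrt{40}$ times the standard one. Fix $\kappa$ small enough that the error is at most $b$. Finally, $|\varphi|\le1$ forces $b\le1/3$. ∎

The next lemma uses the convex-envelope formula of Azagra et al. (2018).

**Lemma 3 (Interpolation).** *Let $(x_\alpha,f_\alpha,g_\alpha)$ be a nonempty, possibly infinite, family of points, values and vectors in a Euclidean space. Suppose that for all $\alpha,\alpha'$,*

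$$\|g_\alpha-g_{\alpha'}\|\le\tfrac L8\|x_\alpha-x_{\alpha'}\|,\qquad|f_\alpha-f_{\alpha'}-\langle g_{\alpha'},x_\alpha-x_{\alpha'}\rangle|\le\tfrac L8\|x_\alpha-x_{\alpha'}\|^2.$$

*Then some $L$-smooth $f$ satisfies $f(x_\alpha)=f_\alpha$, $\nabla f(x_\alpha)=g_\alpha$ and $f\ge\inf_\alpha\big(f_\alpha-\|g_\alpha\|^2/(2L)\big)$.*

*Proof.* Put $q_\alpha^\pm(x)=f_\alpha+\langle g_\alpha,x-x_\alpha\rangle\pm\frac L2\|x-x_\alpha\|^2$. With $d=\|x-x_\alpha\|+\|x-x_{\alpha'}\|$, the hypotheses give

$$q_{\alpha'}^+(x)-q_\alpha^-(x)\ge-\tfrac L8d^2-\tfrac L8d^2+\tfrac L4d^2=0.$$

Let $E$ be the closed convex envelope of $\inf_\alpha q_\alpha^++\frac L2\|\cdot\|^2$, and put $f=E-\frac L2\|\cdot\|^2$. Each $q_\alpha^-+\frac L2\|\cdot\|^2$ is an affine minorant, so $q_\alpha^-\le f\le q_\alpha^+$. This gives the values and gradients.

The conjugate of $E$ is a proper supremum of quadratics with Hessian $I/(2L)$. Hence $E$ is convex and $2L$-smooth, and $f$ is $L$-smooth. The claimed lower bound plus $\frac L2\|\cdot\|^2$ is also a convex minorant, which proves the last assertion. ∎

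### A.3 Proof of Theorem 1(a)

Below, $C$ denotes absolute constants. Put $a=b/32$ and $k=\lceil(160/b)^2\rceil$. We first prove a normalized statement.

**Claim.** *There is an absolute constant $L_0$ such that the following holds for every $m\ge m_0$, every $\sigma\ge0$ and every schedule. Some instance with smoothness $L_0$, Gaussian noise of variance at most $\sigma^2$, and gap at most*

$$C\left(m^2+\frac N{\max\{1,\sigma^2\}}\right)$$

*has gradient norm at least $am$ at all iterates with probability at least $9/10$.*

We prescribe the gradients of an ideal run, bound its progress, and then construct a loss that realizes it.

**Step 1: Epochs and the lag signal.** Let $t_0=0$. Let $t_{e+1}$ be the first $t\in(t_e,T)$, if there is one, with

$$\prod_{j=t_e+1}^{t}(1-\beta_j)<\frac45.$$

The intervals $[t_e,t_{e+1})$ are the *epochs*, and the last one ends at $T-1$.

Define $u_t\in[-4,4]$ and $\bar u_t=(1-\beta_t)\bar u_{t-1}+\beta_tu_t$ recursively from $u_0=0$. Let $d_e\in\{\pm1\}$ be the sign of $\bar u_{t_e}$, taking $+1$ at zero. For $t$ in epoch $e$, obtain $u_{t+1}$ by moving $u_t$ a distance $\eta_t$ toward $-4d_e$, stopping on arrival.

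Call step $t$ *stale* if $u_t=-4d_e$. Call it *free* if it is not stale and $\eta_t<2$. In each epoch, the non-stale steps other than the last have total length at most $8$. Hence

$$\sum_{t\text{ free in epoch }e}\eta_t\le10. \tag{3}$$

We have $1+d_e\bar u_{t_e}\ge1$ and $1+d_eu_t\ge-3$. So throughout epoch $e$,

$$1+d_e\bar u_t\ge\tfrac45-\tfrac35>0. \tag{4}$$

**Step 2: Dimensions.** For NormPre-G, set $r=m$. Define

$$h=\Big\lfloor\frac m{8(k+1)}\Big\rfloor,\quad r'=\min\{r,h\},\quad p=\Big\lfloor\frac h{r'}\Big\rfloor,\quad q=\Big\lfloor\frac{r'-1}3\Big\rfloor,\quad q'=r'-1-2q.$$

For large $m_0$ we have $r'\ge4$, so $q'\ge q\ge r'/6$ and $pq\ge h/12\ge m/C$. Either $r'=r$ or $p=1$, and $p=1$ for NormPre-G.

Let $\Pi=\mathbf 1\mathbf 1^\top/p\in\mathbb R^{p\times p}$. For $j\in\{q,q'\}$, define the lift

$$[A]_j=\frac1j\sqrt{\frac mp}\;I_j\otimes A\otimes\Pi.$$

Then $\|[A]_j\|\le C\|A\|$ and $\Psi([A]_j)=\sqrt p\,I_j\otimes\Psi(A)\otimes\Pi$.

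**Step 3: Prescribed gradients.** For a small $\delta>0$, let $\overline M_t$ be block diagonal with these blocks:

| Block | Value |
|---|---|
| Main | $A_{\lceil m/4\rceil}(am,\delta,\delta)$ |
| Lag $+$ | $[A_k(1+\bar u_t,\ \delta y_t^+,\ \delta)]_q$ |
| Lag $-$ | $[A_k(1-\bar u_t,\ \delta y_t^-,\ \delta)]_q$ |
| Spare | $[A_k(\delta,\ \delta y_t^0,\ \delta)]_q$ |
| Noise | $[X_0]_{q'}$ |
| Clock | $\delta I$ |

The lifted blocks occupy $p(3q(k+1)+2q')\le m/4$ rows. The clock takes the remaining rows, of which there are at least $m/4$.

Exactly one of $y_t^+,y_t^-,y_t^0$ is $0$ (open), and the other two are $1$ (closed). On a stale step of epoch $e$ we open lag block $d_e$. On all other steps we open the spare block. By (4), Lemma 1(a) applies to the open block.

Set $G_0=\overline M_0$, $G_T=G_{T-1}$, and

$$G_t=\big(\overline M_t-(1-\beta_t)\overline M_{t-1}\big)/\beta_t\qquad(0<t<T).$$

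The momentum average of these gradients is $\overline M_t$. Each $G_t$ consists of the main entry $am$, the lifted corner entries $1\pm u_t$ (for $t<T$), the noise block $[X_0]_{q'}$, and a remainder proportional to $\delta$.

Choose $\delta$ so small that every remainder has norm at most $\min\{b/2,\min_t\eta_t\}$. Since $\det A_k(x,\delta,\delta)=\delta^k(x-k\delta)$, we may also make all closed gates invertible. For an absolute constant $C_1$, we then have

$$am\le\|G_t\|\le Cm,\qquad\|G_{t+1}-G_t\|\le C_1\eta_t. \tag{5}$$

**Step 4: Prescribed noise.** Put $\nu=\sigma/\|[X_1]_{q'}\|\ge\sigma/C$. Starting from $v_{-1}=0$, define

$$v_t=\min\{1,\ (1-\beta_t)^2v_{t-1}+\beta_t^2\nu^2/B_t\}.$$

Choose $\nu_t\in[0,\nu]$ with $v_t=(1-\beta_t)^2v_{t-1}+\beta_t^2\nu_t^2/B_t$. In the *ideal run*, each oracle call at step $t$ returns $G_t+\nu_tz[X_1]_{q'}$ with a fresh $z\sim\mathcal N(0,1)$. Then

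$$M_t=\overline M_t+\xi_t[X_1]_{q'},$$

where $(\xi_t)$ is a centered Gaussian process with $\operatorname{Var}\xi_t=v_t$.

Call an epoch $e\ge1$ *noisy* if $\sum_{t_{e-1}<j\le t_e}B_j\le\nu^2$. These index intervals are disjoint and nonempty, so at most $1+N/\max\{1,\nu^2\}$ epochs are not noisy. We claim that

$$v_t\ge1/40\quad\text{throughout every noisy epoch.} \tag{6}$$

For $j\in(t_{e-1},t_e]$, let $w_j=\beta_j\prod_{i=j+1}^{t_e}(1-\beta_i)$. These weights sum to more than $1/5$. Over any subset of the interval, Cauchy–Schwarz gives $\nu^2\sum w_j^2/B_j\ge(\sum w_j)^2$. There are two cases.

- If $v_j<1$ throughout the interval, then $v_{t_e}\ge1/25$.
- Otherwise take the last $j$ in it with $v_j=1$, and put $\pi=\prod_{i=j+1}^{t_e}(1-\beta_i)$. Then $v_{t_e}\ge\pi^2+(1-\pi)^2\ge1/2$.

Within the epoch, $v_t\ge(4/5)^2v_{t_e}\ge16/625$. This proves (6).

**Step 5: The update.** Almost surely, exactly $r'$ singular values of $\Psi(M_t)$ exceed $\sqrt p$. By Lemmas 1 and 2, the two closed lifted blocks supply $2q$ of them and the noise block supplies $q'$. The main block supplies one, whose square is at least $m/8>p$.

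Since $r'=r$ or $p=1$, NormPre-L modifies exactly these singular values. For both variants, a row step therefore maps each lifted block $[A]_j$ to the block $\sqrt{p/m}\,I_j\otimes\mathcal B(A)\otimes\Pi$ of $U_t$, with $\theta=p^{-1/2}$. The inner product of this block with $[A']_j$ is $\langle A',\mathcal B(A)\rangle$. The main block $A$ is mapped to $\mathcal B(A)/\sqrt m$ with $\theta=1$, and the clock is mapped to $I/\sqrt m$.

Because $M_t$ is symmetric, a column step gives the transpose of a row step. Our loss will depend only on the symmetric part $\operatorname{sym}W$, so the order of steps has no effect.

We now bound the contributions to $\langle G_t,U_t\rangle$ using Lemma 1.

- The main entry contributes at most $8a=b/4$.
- The closed lag blocks contribute at most $2\cdot5\cdot4/\sqrt k\le b/4$.
- The remainder contributes at most $b/2$.
- On a stale step, the open lag block contributes $1+d_eu_t=-3$.
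- The noise block contributes $\varphi(\xi_t)$.

Therefore

$$\langle G_t,U_t\rangle\le\varphi(\xi_t)+b-3\cdot\mathbf 1\{t\text{ stale}\}. \tag{7}$$

**Step 6: Total progress.** Define the intended loss values by $V_0=0$ and

$$V_{t+1}=V_t-\eta_t\langle G_t,U_t\rangle+\eta_t^2.$$

By (7), $V$ does not decrease on stale steps or on steps with $\eta_t\ge2$. On a free step it decreases by at most $\eta_t(\varphi(\xi_t)+b)\le2\eta_t$. By (3), each epoch that is not noisy lowers $V$ by at most $20$.

It remains to treat the free steps of noisy epochs. Lay them end to end, in order, as intervals of lengths $\eta_t$. Let $Q(x)$ be the integral over $[0,x]$ of the function that equals $\varphi(\xi_t)+b$ on interval $t$ and $-2b$ beyond the last interval. Then $Q$ is $2$-Lipschitz, and Lemma 2 with (6) gives $\mathbb EQ(x)\le-2bx$.

For $s\le t$ in noisy epochs $e\le e'$,

$$\operatorname{Cov}(\xi_s,\xi_t)=v_s\prod_{j=s+1}^t(1-\beta_j)\le(4/5)^{e'-e-1}.$$

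By (6), their correlation is at most $50(4/5)^{e'-e}$. Gebelein's inequality (1941) states that square-integrable functions of two jointly Gaussian variables have correlation at most that of the variables, in absolute value. Together with $|\varphi|\le1$ and (3), it gives

$$\operatorname{Var}Q(x)\le x\cdot10\cdot50\sum_{i\in\mathbb Z}(4/5)^{|i|}=4500x.$$

Let $x_i=m^2(1+b/2)^i$ for $i\ge0$. By Chebyshev's inequality, for large $m_0$,

$$\Pr\big[Q(x_i)>-bx_i\text{ for some }i\big]\le\sum_{i\ge0}\frac{4500}{b^2x_i}\le\frac C{m^2}\le\frac1{10}.$$

Outside this event, the Lipschitz bound gives $Q\le0$ on each $[x_i,x_{i+1}]$ and $Q\le2m^2$ on $[0,x_0]$. So with probability at least $9/10$,

$$V_t\ge-\Lambda\ \text{ for all }t\le T,\qquad\Lambda:=2m^2+20\left(1+\frac N{\max\{1,\nu^2\}}\right). \tag{8}$$

**Step 7: The loss.** Write $\operatorname{sym}W_t=Y_t+Z_t$, where $Z_t$ is the part in the noise block. By Step 5, $Y_t$ is almost surely deterministic. Let $H$ denote the noise block of $G_t$, which does not depend on $t$. Then $V_t=\phi_t+\langle H,Z_t\rangle$, where the deterministic numbers $\phi_t$ are given by

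$$\phi_0=0,\qquad\phi_{t+1}=\phi_t+\langle G_t,Y_{t+1}-Y_t\rangle+\eta_t^2.$$

In the space of symmetric matrices, consider all triples

$$\big(Y_t+Z,\ \ \phi_t+\langle H,Z\rangle,\ \ G_t\big)$$

with $t\le T$, with $Z$ supported on the noise block, and with value at least $-\Lambda$. This family does not depend on the realized noise.

Put $\tau_t=\sum_{j<t}\eta_j$. The clock block of $Y_t$ is $-\tau_tI/\sqrt m$, so points with indices $s$ and $t$ are at distance at least $|\tau_s-\tau_t|/2$. By (5), their gradients differ by at most $C_1|\tau_s-\tau_t|$. In their Taylor remainder the $Z$ terms cancel, leaving

$$|\phi_s-\phi_t-\langle G_t,Y_s-Y_t\rangle|\le\sum_{j=\min\{s,t\}}^{\max\{s,t\}-1}\big(\|G_j-G_t\|\eta_j+\eta_j^2\big)\le(C_1+1)(\tau_s-\tau_t)^2.$$

Lemma 3 therefore applies with $L_0=32(C_1+1)$. Extend its function to all matrices by $f(W)=f(\operatorname{sym}W)$. Then $f$ is $L_0$-smooth, $f(0)=0$ and $\inf f\ge-\Lambda-Cm^2$.

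Let $\tau(W)$ be $-\sqrt m$ times the mean diagonal entry of the clock block of $W$. Choose a continuous $\widetilde\nu:\mathbb R\to[0,\nu]$ with $\widetilde\nu(\tau_t)=\nu_t$. Define the oracle by

$$\nabla f(W)+\widetilde\nu(\tau(W))\,z\,[X_1]_{q'},\qquad z\sim\mathcal N(0,1).$$

It is unbiased and has variance at most $\sigma^2$. Couple the true and ideal runs through the same Gaussian variables. On the event (8), every ideal iterate is an interpolation point, so the two runs agree by induction. Hence $\|\nabla f(W_t)\|=\|G_t\|\ge am$ for all $t\le T$. This proves the Claim.

**Step 8: Rescaling.** Put $\rho=2\epsilon/(am)$ and $\ell=L_0\rho/L$. Apply the Claim with step sizes $\eta_t/\ell$ and noise level $\sigma/\rho$. Set $\mathcal L(W)=\rho\ell f(W/\ell)$, and scale the oracle in the same way.

This loss is $L$-smooth. With probability at least $9/10$, its gradient norm is at least $2\epsilon$ at every iterate. Its gap is at most

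$$C\,\frac{\epsilon^2}L\left(1+\frac N{m^2+m^4\sigma^2/\epsilon^2}\right)\le2Cc\,\Delta,$$

which is at most $\Delta$ for small $c$. ∎

### A.4 Proof of Theorem 1(b)

Consider any update rule with $\|U\|\le1$ and $\langle M,U\rangle\ge\alpha\|M\|$, where $0<\alpha\le1$. It satisfies

$$\langle\nabla\mathcal L,U\rangle\ge\alpha\|\nabla\mathcal L\|-2\|M-\nabla\mathcal L\|.$$

Take $\beta_t=1$, $B_t=B$ and $\eta_t=\sqrt{2\Delta/(LT)}$. Summing the smoothness inequality gives

$$\mathbb E\min_{t<T}\|\nabla\mathcal L(W_t)\|\le\frac1\alpha\left(\sqrt{\frac{2L\Delta}T}+\frac{2\sigma}{\sqrt B}\right).$$

The right side is at most $\epsilon/2$ for $T=\lceil32L\Delta/(\alpha\epsilon)^2\rceil$ and $B=1+\lfloor64\sigma^2/(\alpha\epsilon)^2\rfloor$. Markov's inequality then gives success probability at least $1/2$.

By (1), NormPre admits $\alpha=1/m$, which proves (b). Row normalization and Muon admit $\alpha=m^{-1/2}$, and the average in Remark 2 admits $\alpha=m^{-1/2}/2$. ∎

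### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* A loss that is $(L/m)$-smooth in Frobenius norm is $L$-smooth in spectral geometry, and $\|\cdot\|_*\ge\|\cdot\|$. Theorem 1(a) with $L/m$ in place of $L$ gives the lower bound.

For the upper bound, repeat Appendix A.4 with $U=\mathcal S(M)$. Use $\|U\|_{\rm op}\le1$, inequality (1), and $\mathbb E\|M-\nabla\mathcal L\|_*\le\sigma\sqrt{m/B}$. This gives

$$\mathbb E\min_{t<T}\|\nabla\mathcal L(W_t)\|_*\le\sqrt m\left(\sqrt{2L\Delta/T}+2\sigma\sqrt{m/B}\right).$$

It suffices to take $T=O(mL\Delta/\epsilon^2)$ and $B=O(1+m^2\sigma^2/\epsilon^2)$. For Muon the same inequality holds without the leading $\sqrt m$, which gives its entry in the table. ∎

*Proof of Corollary 2.* Take the instance from Appendix A.3. Use the loss $\lambda\mathcal L(W/\lambda)$, with the oracle evaluated at $W/\lambda$. In the variable $W/\lambda$, the iteration is (2) with a tangent term multiplied by $\lambda^2$ and a weight decay term multiplied by $\lambda$.

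The oracle is continuous in $W$. Almost surely, $\mathcal S$ is continuous at each ideal $M_t$, because $M_t$ has no zero row and one of the following holds:

- For NormPre-G, $M_t$ is invertible.
- For NormPre-L with $r'=r$, the selected singular values exceed one and are separated from the rest.
- For NormPre-L with $p=1$, any additional singular value selected after a perturbation tends to one, so its correction vanishes.

On the event (8), induction over the finitely many steps shows that the modified run converges almost surely to the original run as $\lambda\to0$. The limiting gradient norms are at least $2\epsilon$. By Fatou's lemma, the failure probability is at least $4/5$ for all small $\lambda$. ∎
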